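# Proving Sequential Back-door Adjustment by Splitting the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-outcome sequential back-door (mSBD) theorem of Jung, Tian, and Bareinboim gives a graphical condition under which a causal effect equals both a g-formula and a weighted observational mean. We give a short proof directly from the definition of a structural causal model. At each stage, the graphical condition splits the relevant noise variables into two groups that remain independent given the history. Each inverse-probability factor can therefore be exchanged for one intervention. The proof assumes neither the do-calculus nor the soundness of d-separation, and it uses no Markov factorization. The mSBD composition and surrogate theorems follow in a few more lines.

## 1 Introduction

When treatments are given in sequence, a covariate may respond to one treatment and confound the next. The effect of the whole sequence can often still be computed from observational data, by the g-formula (Robins 1986) or by inverse-probability weighting (Robins, Hernán, and Brumback 2000). Pearl and Robins (1995) found a graphical condition for this when there is a single outcome. Jung, Tian, and Bareinboim (2020), hereafter JTB, extended it to outcomes that occur between treatments. Their *mSBD theorem* (JTB, Thms. 1 and 2) is the main result on which their surrogate and composition criteria are built. A complete criterion for sequential adjustment was later given by Jung, Park, and Lee (2024).

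The existing proofs rest on a good deal of general theory. Pearl and Robins, and JTB, use the do-calculus (Pearl 1995). Other routes to sequential adjustment use influence diagrams (Dawid and Didelez 2010) or single-world intervention graphs (Richardson and Robins 2013; Andersen and Zhao 2025). One might hope to avoid this theory by matching the g-formula with the interventional distribution term by term. The following example shows the obstacle.

**Example 1: A confounded covariate.** Consider the graph with edges
$$X_1\to Y_1\to Z\to X_2\to Y_2,\qquad Y_1\to Y_2,\qquad X_1\leftrightarrow Z\leftrightarrow Y_2 .$$
The mSBD theorem gives
$$P_{x_1,x_2}(y_1,y_2)=\sum_z P(y_1,z\mid x_1)\,P(y_2\mid x_1,y_1,z,x_2).$$
Because $X_1$ and $Z$ are confounded, the summand generally differs from $P_{x_1,x_2}(y_1,z,y_2)$. Only the sum is the causal effect. □

We therefore work with one weighted expectation and expand it only at the end. This paper makes three contributions:

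1. We derive the one conditional independence that is needed directly from the structural equations.
2. We obtain both forms of the mSBD theorem from one telescoping identity. The weighted form holds for arbitrary, possibly continuous, covariates and outcomes.
3. We obtain the decomposition, composition, and surrogate theorems (JTB, Thms. 3–5) from one further identity.

Sec. 5 compares the argument with earlier ones and credits its ingredients. Appendix A contains the complete proofs.

## 2 Preliminaries

A structural causal model (SCM) $M$ has a finite set $\mathbf V$ of observed variables and an acyclic causal graph $G$ with directed and bidirected edges. Each $V\in\mathbf V$ is a measurable function of its parents and a noise vector $U_V$. Bidirected edges record unobserved common causes. Thus $(U_V)_{V\in\mathbf A}$ and $(U_V)_{V\in\mathbf B}$ are independent whenever $\mathbf A$ and $\mathbf B$ are disjoint and no bidirected edge joins them.

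The ancestors $An(\mathbf X)$ and descendants $De(\mathbf X)$ include $\mathbf X$. The graph $G_{\overline{\mathbf X}}$ omits the edges with an arrowhead at $\mathbf X$, and $G_{\underline{\mathbf X}}$ omits the directed edges leaving $\mathbf X$. An interior vertex of a path is a *collider* if both adjacent edges of the path point into it. A path is *d-connecting* given $\mathbf H$ if its colliders lie in $An(\mathbf H)$ and its other interior vertices lie outside $\mathbf H$. We write $(\mathbf Y\perp\!\!\!\perp\mathbf X\mid\mathbf H)_G$ if no such path joins $\mathbf X$ to $\mathbf Y$. Without a graph subscript, $\perp\!\!\!\perp$ means probabilistic independence.

Replacing the equations of $\mathbf X$ by constants $\mathbf x$ gives an SCM $M_{\mathbf x}$ on the same probability space, with graph $G_{\overline{\mathbf X}}$. The value of $\mathbf Y$ in $M_{\mathbf x}$ is $\mathbf Y_{\mathbf x}$, and its distribution is $P_{\mathbf x}(\mathbf y)$. Solving the equations in topological order shows two facts:

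- **(F1)** Variables outside $De(\mathbf X)$ have the same values in $M$ and $M_{\mathbf x}$.
- **(F2)** On the event $\mathbf X=\mathbf x$, all variables have the same values in $M$ and $M_{\mathbf x}$.

Variables that are intervened on are discrete. The function $h$ is any measurable function for which the causal mean in question is finite. For a sequence, $\mathbf X^{(i)}$ collects the terms of index at most $i$, and $\mathbf X^{\ge i}$ those of index at least $i$.

## 3 Identification by Weighting

In this section we state the independence lemma and then the main theorem.

### 3.1 Noise Splitting and Ignorability

**Lemma 1 (Ignorability).** *Let $\mathbf X,\mathbf Y,\mathbf H$ be disjoint, with $\mathbf H\cap De(\mathbf X)=\emptyset$. If $(\mathbf Y\perp\!\!\!\perp\mathbf X\mid\mathbf H)_{G_{\underline{\mathbf X}}}$, then $\mathbf Y_{\mathbf x}\perp\!\!\!\perp\mathbf X\mid\mathbf H$.*

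The statement is well known. To picture our proof, imagine two parties who hold independent parts of the noise. They announce the variables of $\mathbf H$ one at a time, each using only their own noise and the earlier announcements. Their noises remain independent given everything announced. At the end, one party can compute $\mathbf X$ and the other can compute $\mathbf Y_{\mathbf x}$.

### 3.2 The mSBD Criterion and a Weighting Identity

**Definition 1 (mSBD criterion; JTB, Def. 3).** Let $\mathbf X=(X_1,\dots,X_n)$ be topologically ordered and disjoint from $\mathbf Y$. Partition $\mathbf Y$ into
$$\mathbf Y_0=\mathbf Y\setminus De(\mathbf X),\qquad \mathbf Y_i=\mathbf Y\cap\big(De(X_i)\setminus De(\mathbf X^{\ge i+1})\big)\quad(1\le i\le n).$$
For disjoint sets $\mathbf Z=(\mathbf Z_1,\dots,\mathbf Z_n)$ of other variables, define the *history*
$$\mathbf H_i=\mathbf X^{(i-1)}\cup\mathbf Y^{(i-1)}\cup\mathbf Z^{(i)},$$
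which includes $\mathbf Y_0$. We call $\mathbf Z$ *mSBD admissible* for $(\mathbf X,\mathbf Y)$ if, for every $i$,
$$\mathbf Z_i\cap De(\mathbf X^{\ge i})=\emptyset\quad\text{and}\quad\big(\mathbf Y^{\ge i}\perp\!\!\!\perp X_i\mid\mathbf H_i\big)_{G_{\underline{X_i}\,\overline{\mathbf X^{\ge i+1}}}}.\tag{1}$$

**Definition 2 (Weighting operator; JTB, Defs. 1 and 2).** The conditional mean of $h(\mathbf Y)$ given $\mathbf x$, after $P$ is reweighted by $\mathcal W$, is
$$\mathcal B[h(\mathbf Y)\mid\mathbf x;\mathcal W]=\frac{\mathbb E[\mathcal W\,\mathbb 1\{\mathbf X=\mathbf x\}\,h(\mathbf Y)]}{\mathbb E[\mathcal W\,\mathbb 1\{\mathbf X=\mathbf x\}]}.\tag{2}$$

Fix $\mathbf x$ and let $\pi_i=P(X_i=x_i\mid\mathbf H_i)$, a function of $\mathbf H_i$. *Positivity at $\mathbf x$* means that, for each $i$, we have $\pi_i>0$ almost surely on the event $\mathbf X^{(i-1)}=\mathbf x^{(i-1)}$. This assumption is implicit in JTB, since without it Eq. (4) below conditions on null events.

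**Theorem 1 (mSBD weighting and adjustment; JTB, Thms. 1 and 2).** *Let $\mathbf Z$ be mSBD admissible for $(\mathbf X,\mathbf Y)$, with positivity at $\mathbf x$. Then*
$$\mathbb E[h(\mathbf Y_{\mathbf x})]=\mathcal B[h(\mathbf Y)\mid\mathbf x;\mathcal W],\qquad \mathcal W=\frac{P(\mathbf x)}{\prod_{k=1}^nP(x_k\mid\mathbf x^{(k-1)},\mathbf y^{(k-1)},\mathbf z^{(k)})}.\tag{3}$$
*For discrete $\mathbf Y$ and $\mathbf Z$,*
$$P_{\mathbf x}(\mathbf y)=\sum_{\mathbf z}\prod_{k=0}^nP\big(\mathbf y_k\mid\mathbf x^{(k)},\mathbf z^{(k)},\mathbf y^{(k-1)}\big)\prod_{j=1}^nP\big(\mathbf z_j\mid\mathbf x^{(j-1)},\mathbf z^{(j-1)},\mathbf y^{(j-1)}\big),\tag{4}$$
*where a product with a zero factor is read as zero.*

We call $\mathcal W$ the *mSBD weight*. Both formulas come from the identity
$$\mathbb E[h(\mathbf Y_{\mathbf x})]=\mathbb E\left[\frac{\mathbb 1\{\mathbf X=\mathbf x\}}{\pi_1\cdots\pi_n}\,h(\mathbf Y)\right],\tag{5}$$
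in which the fraction is zero when its numerator is.

In Example 1, the sequence $(\emptyset,\{Z\})$ is admissible. The proof first exchanges the factor $\mathbb 1\{X_2=x_2\}/P(x_2\mid X_1,Y_1,Z)$ for the intervention on $X_2$. After this step $Z$ no longer affects the quantity being averaged, so its confounding with $X_1$ does no harm. The remaining factor $\mathbb 1\{X_1=x_1\}/P(x_1)$ is then exchanged for the intervention on $X_1$.

## 4 Identification by Combining Weighting Operators

We now turn to the two criteria that JTB build on the mSBD theorem.

### 4.1 Decomposability and Composition

**Definition 3 (Decomposability; JTB, Def. 6).** For disjoint $\mathbf X,\mathbf Y,\mathbf Z$, we say that $\mathbf Z$ *decomposes* $(\mathbf X,\mathbf Y)$ if
$$(\mathbf Y\perp\!\!\!\perp\mathbf X\mid\mathbf Z)_{G_{\overline{\mathbf X\mathbf Z}}}\quad\text{and}\quad(\mathbf Y\perp\!\!\!\perp\mathbf Z\mid\mathbf X)_{G_{\overline{\mathbf X}\underline{\mathbf Z}}}.\tag{6}$$

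**Proposition 1.** *If $\mathbf Z$ decomposes $(\mathbf X,\mathbf Y)$, then*
$$\mathbb E\big[\mathbb 1\{\mathbf Z_{\mathbf x}=\mathbf z\}\,h(\mathbf Y_{\mathbf x})\big]=P_{\mathbf x}(\mathbf z)\,\mathbb E[h(\mathbf Y_{\mathbf z})].\tag{7}$$

Summing Eq. (7) over $\mathbf z$ gives JTB's Thm. 4 and leads to their composition theorem.

**Theorem 2 (mSBD composition; JTB, Thm. 5).** *Let $\mathbf Z$ decompose $(\mathbf X,\mathbf Y)$. Suppose $(\mathbf X,\mathbf Z)$ and $(\mathbf Z,\mathbf Y)$ have mSBD admissible sequences, with mSBD weights $\mathcal W_1$ and $\mathcal W_2$. Assume positivity at $\mathbf x$ for the first sequence, and at each $\mathbf z$ with $P_{\mathbf x}(\mathbf z)>0$ for the second. Then*
$$\mathbb E[h(\mathbf Y_{\mathbf x})]=\mathcal B[\mathcal B_2(\mathbf Z)\mid\mathbf x;\mathcal W_1],\qquad\text{where }\ \mathcal B_2(\mathbf z)=\mathcal B[h(\mathbf Y)\mid\mathbf z;\mathcal W_2].$$

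### 4.2 Surrogates

The first two conditions of the surrogate criterion, as used in JTB's proof of their Thm. 3, are $(\mathbf Y\perp\!\!\!\perp\mathbf R\mid\mathbf X)_{G_{\overline{\mathbf R\mathbf X}}}$ and $(\mathbf Y\perp\!\!\!\perp\mathbf X\mid\mathbf R)_{G_{\overline{\mathbf R}\underline{\mathbf X}}}$. They say exactly that $\mathbf X$ decomposes $(\mathbf R,\mathbf Y)$, so Prop. 1 covers this case too.

**Theorem 3 (Surrogate weighting; JTB, Thm. 3).** *Let $\mathbf X$ decompose $(\mathbf R,\mathbf Y)$. Suppose $(\mathbf R,\mathbf X\cup\mathbf Y)$ has an mSBD admissible sequence, with mSBD weight $\mathcal W$ and positivity at $\mathbf r$. If $P_{\mathbf r}(\mathbf x)>0$, then*
$$\mathbb E[h(\mathbf Y_{\mathbf x})]=\mathcal B[h(\mathbf Y)\mid\mathbf x\cup\mathbf r;\mathcal W].$$

## 5 Comparison with Earlier Proofs

**The do-calculus route.** JTB, following Pearl and Robins (1995), run an induction on a partly expanded g-formula. Each step introduces a covariate, converts an intervention into an observation, and removes interventions from the covariate and outcome factors. The rules that justify these moves rest on the soundness of d-separation in graphs augmented with intervention nodes. A second calculation then produces the weights. Our induction carries a single number and treats all outcomes at once. It ends at Eq. (5), which already contains the weights.

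**The counterfactual route.** This is the closest earlier approach. Richardson and Robins (2013) construct a graph for counterfactual variables, show that their distribution factorizes over it, and invoke the soundness of d-separation. The g-formula then follows from Robins's theorem on sequential ignorability. Molina, Pantazis, and Sued (2014) prove Lemma 1 for a single treatment in a similar way. These derivations are short once the underlying theorems are granted. Here the construction, the factorization, and the soundness theorem are together replaced by three short paragraphs. The single-world theory also covers models with weaker independence assumptions than SCMs, which JTB's theorem does not require.

**Sources of the ingredients.** The individual ideas have precedents, and what we offer is their assembly into a short, complete proof.

- Turning d-separation into disconnection by pruning is Darwiche's (2009) test. We reprove the direction we need. Di Guardia et al. (2026) also base a direct soundness proof on it.
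- Reasoning about d-separation through the noise variables appears in Pearl and Dechter (1996). Independence through disjoint sources of noise is developed by Garrabrant et al. (2024).
- The two-party picture is the rectangle property of communication protocols (Kushilevitz and Nisan 1997).
- Regimes that intervene only from some stage onward are used by Dawid and Didelez (2010) and by Andersen and Zhao (2025).
- Cancelling a weight by conditioning is the standard argument behind inverse-probability weighting (see Robins, Hernán, and Brumback 2000).

## 6 Conclusions

The mSBD theorem follows from a split of the noise and a telescoping expectation. The same split yields the composition and surrogate theorems, so all five identification theorems of JTB are proved here from the definitions. We have not treated their Thm. 6, a separate statistical statement about fitted regressions. It would be interesting to know whether the complete criterion of Jung, Park, and Lee (2024) has an equally direct proof.

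# Appendix

## A Proofs

By linearity, we may take $h\ge0$ throughout.

**Proof of Lemma 1.** Obtain $K$ from $G$ by keeping only the vertices of $An(\mathbf X\cup\mathbf Y\cup\mathbf H)$ and deleting the directed edges that leave $\mathbf X\cup\mathbf H$. Every vertex of $K$ still has a directed path in $K$ to $\mathbf X\cup\mathbf Y\cup\mathbf H$: take such a path in $G$ and stop at its first vertex in that set.

*No path in $K$ joins $\mathbf X$ to $\mathbf Y$.* Otherwise, choose such a path $p$ with the fewest colliders. Suppose a collider of $p$ has a directed path $q$ in $K$ to $\mathbf Y$. Following $p$ from $\mathbf X$ until it first meets $q$, and then following $q$, gives a path with fewer colliders. The same argument from the other end excludes a directed path from a collider to $\mathbf X$. So every collider of $p$ is an ancestor of $\mathbf H$ in $K$. Every other interior vertex has an outgoing edge in $K$, and so is not in $\mathbf H$. Since $K$ is a subgraph of $G_{\underline{\mathbf X}}$, the path $p$ is d-connecting there given $\mathbf H$, a contradiction.

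*The noise splits.* Let $\mathbf A$ be the union of the connected components of $K$ that meet $\mathbf X$, and let $\mathbf B\supseteq\mathbf Y$ be the rest of $K$. No bidirected edge joins them, so $\alpha=(U_V)_{V\in\mathbf A}$ and $\beta=(U_V)_{V\in\mathbf B}$ are independent. In $G$, the parents of $\mathbf A$ lie in $\mathbf A\cup\mathbf H$, and the parents of $\mathbf B$ lie in $\mathbf B\cup\mathbf H\cup\mathbf X$. Solving the equations of each side separately shows that

- each $V\in\mathbf A$ is a function of $\alpha$ and the proper ancestors of $V$ in $\mathbf H$;
- each $V\in\mathbf B$ is a function of $\beta$ and the proper ancestors of $V$ in $\mathbf H\cup\mathbf X$.

In particular, $\mathbf X=f(\alpha,\mathbf H)$ and $\mathbf Y=g(\beta,\mathbf H,\mathbf X)$ for some $f$ and $g$. Passing to $M_{\mathbf x}$ changes neither the equations of $\mathbf B$ nor, by (F1), the value of $\mathbf H$. Hence $\mathbf Y_{\mathbf x}=g(\beta,\mathbf H,\mathbf x)$, and it suffices to show that $\alpha\perp\!\!\!\perp\beta\mid\mathbf H$.

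*Conditioning preserves the split.* Add the members of $\mathbf H$, in topological order, to an initially empty set $\mathbf S$. Suppose $\alpha\perp\!\!\!\perp\beta\mid\mathbf S$, and let $V$ be the next member. As $V$ has no ancestor in $\mathbf X$, it is a function of $(\alpha,\mathbf S)$ or of $(\beta,\mathbf S)$. By symmetry, assume the former. For every event $E$ determined by $\beta$,
$$P(E\mid\alpha,\mathbf S,V)=P(E\mid\alpha,\mathbf S)=P(E\mid\mathbf S).$$
The right side depends on $\mathbf S$ alone, so $\alpha\perp\!\!\!\perp\beta\mid(\mathbf S,V)$. Induction completes the proof. □

**Proof of Thm. 1.** Put
$$w_i=\frac{\mathbb 1\{\mathbf X^{(i)}=\mathbf x^{(i)}\}}{\pi_1\cdots\pi_i},\qquad \mathbf T_i=\mathbf Y_{\mathbf x^{\ge i}},$$
with $w_i=0$ when its numerator is zero. Thus $w_0=1$, $\mathbf T_1=\mathbf Y_{\mathbf x}$, and $\mathbf T_{n+1}=\mathbf Y$.

Fix $i$ and let $M'=M_{\mathbf x^{\ge i+1}}$. By Def. 1, $\mathbf H_i$ contains no descendant of $\mathbf X^{\ge i}$, and $X_i$ is not a descendant of $\mathbf X^{\ge i+1}$. By (F1), $X_i$ and $\mathbf H_i$ therefore have the same values in $M'$ as in $M$. This has two consequences.

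- $\mathbf T_{i+1}=\mathbf T_i$ on the event $X_i=x_i$, by (F2) in $M'$.
- $P(X_i=x_i\mid\mathbf H_i,\mathbf T_i)=\pi_i$. Indeed, by Eq. (1) and Lemma 1 in $M'$, the $\mathbf Y^{\ge i}$-part of $\mathbf T_i$ is independent of $X_i$ given $\mathbf H_i$. The rest of $\mathbf T_i$ equals $\mathbf Y^{(i-1)}$ by (F1), and is part of $\mathbf H_i$.

Hence
$$\mathbb E[w_i\,h(\mathbf T_{i+1})]=\mathbb E[w_i\,h(\mathbf T_i)]=\mathbb E[w_{i-1}\,h(\mathbf T_i)].\tag{8}$$
The second equality follows by conditioning on $(\mathbf H_i,\mathbf T_i)$, since $w_{i-1}$ and $\pi_i$ are functions of $\mathbf H_i$, and $\pi_i>0$ almost surely where $w_{i-1}\neq0$. Chaining Eq. (8) for $i=n,\dots,1$ gives $\mathbb E[w_nh(\mathbf Y)]=\mathbb E[h(\mathbf Y_{\mathbf x})]$, which is Eq. (5).

*Weighting.* Taking $h=1$ gives $\mathbb E[w_n]=1$, so $P(\mathbf x)>0$. Since $\mathcal W\,\mathbb 1\{\mathbf X=\mathbf x\}=P(\mathbf x)\,w_n$, the ratio in Eq. (2) equals $\mathbb E[w_nh(\mathbf Y)]$. This proves Eq. (3).

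*Adjustment.* Taking $h$ to be the indicator of $\mathbf y$ gives
$$P_{\mathbf x}(\mathbf y)=\sum_{\mathbf z:\,P(\mathbf x,\mathbf y,\mathbf z)>0}\frac{P(\mathbf x,\mathbf y,\mathbf z)}{\pi_1\cdots\pi_n}.$$
Expand the numerator by the chain rule in the order $\mathbf Y_0,\mathbf Z_1,X_1,\mathbf Y_1,\dots,\mathbf Z_n,X_n,\mathbf Y_n$. The treatment factors cancel the denominator and leave the summand of Eq. (4). If $P(\mathbf x,\mathbf y,\mathbf z)=0$, positivity ensures that the first zero factor in this expansion is not a treatment factor, so that summand of Eq. (4) is zero too. □

**Proof of Prop. 1.** A shortest directed path from $\mathbf X$ to $\mathbf Y$ in $G_{\overline{\mathbf Z}}$ would avoid $\mathbf X\cup\mathbf Z$ after its first vertex, contradicting the first condition in Eq. (6). So there is no such path, and $\mathbf Y_{\mathbf x,\mathbf z}=\mathbf Y_{\mathbf z}$ by (F1) in $M_{\mathbf z}$.

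In $M_{\mathbf x}$, the variables $\mathbf X$ are constant and have no parents. By the second condition in Eq. (6), Lemma 1 applies there with treatment $\mathbf Z$ and $\mathbf H=\mathbf X$, and gives $\mathbf Y_{\mathbf x,\mathbf z}\perp\!\!\!\perp\mathbf Z_{\mathbf x}$. Using (F2) in $M_{\mathbf x}$,
$$\mathbb E\big[\mathbb 1\{\mathbf Z_{\mathbf x}=\mathbf z\}\,h(\mathbf Y_{\mathbf x})\big]=\mathbb E\big[\mathbb 1\{\mathbf Z_{\mathbf x}=\mathbf z\}\,h(\mathbf Y_{\mathbf x,\mathbf z})\big]=P_{\mathbf x}(\mathbf z)\,\mathbb E[h(\mathbf Y_{\mathbf z})].\qquad\square$$

**Proof of Thm. 2.** Sum Eq. (7) over $\mathbf z$, and apply Thm. 1 first to $(\mathbf Z,\mathbf Y)$ and then to $(\mathbf X,\mathbf Z)$:
$$\mathbb E[h(\mathbf Y_{\mathbf x})]=\sum_{\mathbf z:\,P_{\mathbf x}(\mathbf z)>0}P_{\mathbf x}(\mathbf z)\,\mathcal B_2(\mathbf z)=\mathcal B[\mathcal B_2(\mathbf Z)\mid\mathbf x;\mathcal W_1].\qquad\square$$

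**Proof of Thm. 3.** Use Eq. (2), then Thm. 1 for $(\mathbf R,\mathbf X\cup\mathbf Y)$, and then Eq. (7) with $(\mathbf R,\mathbf X)$ in place of $(\mathbf X,\mathbf Z)$:
$$\mathcal B[h(\mathbf Y)\mid\mathbf x\cup\mathbf r;\mathcal W]=\frac{\mathcal B[\mathbb 1\{\mathbf X=\mathbf x\}\,h(\mathbf Y)\mid\mathbf r;\mathcal W]}{\mathcal B[\mathbb 1\{\mathbf X=\mathbf x\}\mid\mathbf r;\mathcal W]}=\frac{\mathbb E[\mathbb 1\{\mathbf X_{\mathbf r}=\mathbf x\}\,h(\mathbf Y_{\mathbf r})]}{P_{\mathbf r}(\mathbf x)}=\mathbb E[h(\mathbf Y_{\mathbf x})].\qquad\square$$
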